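# NETS on Ferromagnets: Fixed Accuracy per Site in Polylogarithmically Many Drift Evaluations, at Every Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many integration steps the Non-Equilibrium Transport Sampler (NETS) needs at and beyond a phase transition. We consider ferromagnetic targets on $d$ sites, such as the lattice $\varphi^4$, Ising and random-cluster models, annealed along the Gaussian convolution path. We prove that errors in the dynamics are amplified at most logarithmically when the outcome is measured by its mean error per site. The bound contains no Lipschitz constant, susceptibility or mixing time.

As a result, for sub-Gaussian spins, $\delta^{-2}\,\mathrm{polylog}(d/\delta)$ evaluations of the drift, or of a suitable uniform approximation of it, give mean error $\delta$ per site. This holds at every coupling, with or without diffusion. For $\varphi^4$ and Ising models, with diffusion, $\delta^{-8}\,\mathrm{polylog}(d/\delta)$ evaluations control block averages at all scales at once, in a unit set by the two-point function. For the critical planar Ising model this means relative error $O(\delta)$ at every scale. The results count drift evaluations. They do not bound the cost of training, the total variation error, or the importance weights.

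## 1 Introduction

This paper asks whether a sampler built on dynamical transport has to slow down at a phase transition. Local Markov chains do: their relaxation time grows like a power of the lattice size at a critical point, and can grow exponentially when phases coexist. Avoiding this is a main reason for using learned transport in lattice field theory.

Albergo and Vanden-Eijnden (2024) introduced NETS, which adds a learned drift to annealed Langevin dynamics, and obtained large gains on the lattice $\varphi^4$ model. They also reported a remaining difficulty. Near the transition the dynamics became hard to resolve, and they needed 1500 to 2000 steps on lattices with at most 400 sites.

Standard error analysis suggests that this difficulty persists even with a perfect drift. Grönwall's inequality amplifies each error by $\exp\int\mathrm{Lip}(b_t)\,dt$. For the Ising model on the path used below, $\mathrm{Lip}(b_t)$ is at least $t$ times the susceptibility. On an $L\times L$ lattice the susceptibility has order $L^{7/4}$ at the critical point and $L^2$ in the ordered phase.

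We show that for ferromagnets this exponential factor can be replaced by a logarithm. The drift preserves the coordinatewise order, so an inexact trajectory stays between two trajectories that are pushed upward and downward. The distance between two ordered configurations is the difference of their magnetizations. That single number can be controlled by an entropy estimate that holds for every target.

Our **main contributions** are:

- A stability bound for NETS on the Gaussian path that holds for every ferromagnet, with a constant depending only on the diffusion parameter (Theorem 2).
- An integrator that reaches mean error $\delta$ per site with $O(\delta^{-2}\log^5(2d/\delta))$ drift evaluations, for every ferromagnet with sub-Gaussian spins (Theorem 4).
- For $\varphi^4$ and Ising models and positive diffusion, a guarantee at all scales with polylogarithmically many evaluations (Theorem 5). It gives relative accuracy at every scale for the critical planar Ising model. For critical $\varphi^4$ theory in two and three dimensions, relative accuracy follows if the two-point function has the expected power law.
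- Transport-entropy inequalities for ferromagnets. One of them turns the PINN loss of NETS, on any annealing path, into a bound on the error per site (Proposition 7).

These results have three limits. The step counts concern the Gaussian path, whereas the original experiments interpolate the couplings. The drift is assumed to be available, to the accuracy specified in Section 2.4. The error is measured by a coupling with an exact sample, which is weaker than total variation.

### 1.1 Related work

**Step counts for dynamical transport.** For general targets, diffusion samplers reach small Kullback-Leibler (KL) error with a number of steps nearly linear in $d$ (Benton et al., 2024). Wasserstein bounds for deterministic flows are usually exponential in a Lipschitz constant (Albergo and Vanden-Eijnden, 2023). Anari et al. (2023) obtain polylogarithmically many parallel rounds when all exponential tilts of the target have bounded covariance, a condition that fails at criticality. El Alaoui, Montanari and Sellke (2022) use a Wasserstein error per site, as we do. They also show that stable samplers fail for low-temperature spin glasses.

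**Ferromagnets and stochastic localization.** The Gaussian path underlies stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Bauerschmidt and Dagallier (2024) combine the related Polchinski flow with an inequality of Ding, Song and Sun (2023) to prove log-Sobolev inequalities for $\varphi^4$ measures of bounded susceptibility. We use the same inequality. Nam, Sly and Zhang (2022) use the localization equation to construct Ising measures on trees from independent noise. Our proofs also rely on the comparison principle for cooperative systems (Kamke, 1932), Föllmer's entropy bound (see Lehec, 2013), and randomized evaluation times (see Shen and Lee, 2019).

**Critical slowing down in learned samplers.** Guth et al. (2022) and Marchand et al. (2023) proposed generating fields scale by scale to avoid critical slowing down, with an analysis of Gaussian fields and experiments on $\varphi^4$. Recent numerical studies of learned $\varphi^4$ samplers include Singha et al. (2026), Kanwar and Vega (2026), and Qian (2026). We are not aware of an earlier polylogarithmic step bound, in Wasserstein distance per site, that covers interacting lattice models at all couplings.

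## 2 Methods

### 2.1 Setup and notations

Let $\mu$ be a probability measure on $\mathbb R^d$ with finite Laplace transform, and let $\varphi\sim\mu$. After a translation we assume $\mathbb E\varphi=0$. Inequalities between vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ is the Euclidean norm. The error per site is measured by
$$\|v\|=\frac1d\sum_{i=1}^d|v_i|,$$
and $\mathcal W$ denotes the 1-Wasserstein distance for this norm.

For $\tau\ge0$ and $h\in\mathbb R^d$, let $\mathsf m_\tau(h)$ and $C(\tau,h)$ be the mean and covariance of the probability measure proportional to $e^{h\cdot y-\tau|y|^2/2}\mu(dy)$.

**Definition.** We call $\mu$ a *ferromagnet* if there is a finite matrix $G$ such that
$$0\le C_{ij}(\tau,h)\le G_{ij}\qquad\text{for all }i,j,\tau,h.\tag{1}$$

The size of $G$ enters only in Theorem 5. Elsewhere its finiteness just makes the equations well posed. There are two main families of examples.

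- Every compactly supported measure satisfying the FKG lattice condition is a ferromagnet. Tilting by a product function preserves that condition, and it implies nonnegative covariances. This covers ferromagnetic Ising models with arbitrary fields, and random-cluster models with $q\ge1$.
- The ferromagnetic $\varphi^4$ model on any finite graph, with quartic coupling $\lambda>0$, satisfies (1) with $G$ its two-point function at zero field. Its covariances in any field are nonnegative and at most their zero-field values (Bauerschmidt and Dagallier, 2024, Proposition 2.4). Those values decrease with $\tau$ by the second Griffiths inequality. The same choice of $G$ works for Ising models (Ding, Song and Sun, 2023).

### 2.2 Perfect transport along the Gaussian path

For $t\ge0$, let $\rho_t\propto e^{-U_t}$ be the density of $t\varphi+\xi$, where $\xi$ is an independent standard Gaussian vector. Then $U_0(x)=|x|^2/2$, and $\rho_t$ rescaled by $1/t$ converges to $\mu$. Define
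$$b_t(x)=\mathbb E[\varphi\mid t\varphi+\xi=x]=\mathsf m_{t^2}(tx).$$
Direct differentiation gives
$$\partial_t\rho_t+\nabla\cdot(b_t\rho_t)=0,\qquad \nabla U_t(x)=x-t\,b_t(x),\qquad \nabla b_t(x)=t\,C(t^2,tx).\tag{2}$$
Thus $b_t$ is a perfect drift in the sense of NETS, and it also determines the force $\nabla U_t$. By (1), it is Lipschitz and *order preserving*: $x\le y$ implies $b_t(x)\le b_t(y)$.

Fix $\kappa\ge0$ and $t_0>0$, and take the diffusion coefficient $\varepsilon_t=\kappa/t$. The NETS equation reads
$$dX_t=b_t(X_t)\,dt-\frac\kappa t\nabla U_t(X_t)\,dt+\sqrt{\frac{2\kappa}t}\,dW_t,\qquad X_{t_0}\sim\rho_{t_0}.\tag{3}$$
The choice $\kappa=0$ gives a deterministic flow, and $\kappa=1$ gives stochastic localization. With $u_t=t^{1+\kappa}$, equation (3) is equivalent to
$$t^\kappa X_t=N_t+\int_{t_0}^tb_s(X_s)\,du_s,\qquad N_t=t_0^\kappa X_{t_0}+\sqrt{2\kappa}\int_{t_0}^ts^{\kappa-1/2}\,dW_s.\tag{4}$$

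**Proposition 1 (Exact sampler).** *Let $\mu$ be a ferromagnet. Then $X_t\sim\rho_t$, and $X_t/t$ converges in $L^2$ to a random vector $\varphi\sim\mu$. With $\gamma=1+\kappa+\sqrt\kappa$,*
$$\big(\mathbb E\,|v\cdot(X_t/t-\varphi)|^2\big)^{1/2}\le\gamma|v|/t\qquad\text{for all }v\in\mathbb R^d.\tag{5}$$

This limit is the exact sample with which we compare our output. All proofs are in the Appendix.

### 2.3 Stability with imperfect transport

We allow two kinds of error in (4). The first is small in mean square per site and is absorbed by the diffusion. The second is uniformly small after integration in time, and needs no diffusion.

**Theorem 2 (Logarithmic stability).** *Let $\mu$ be a ferromagnet, and let $a:[t_0,T]\to[0,\infty)$ be continuous and nondecreasing. Suppose that $\hat X$ has bounded measurable paths and satisfies*
$$t^\kappa\hat X_t=N_t+\int_{t_0}^t\big(b_s(\hat X_s)+e_s\big)\,du_s+w_t,$$
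*where:*

- *$e$ is progressively measurable with $\mathbb E|e_t|^2\le d\,a(t)^2$, and $e=0$ if $\kappa=0$;*
- *$w$ is any process with $|w_t|_\infty\le u_t\,a(t)$ for all $t$.*

*Then, for $t\in[t_0,T]$,*
$$\frac1t\,\mathbb E\|\hat X_t-X_t\|\le c_\kappa\,a(t)\Big(1+\log\frac t{t_0}\Big).\tag{6}$$
*Here $c_0=4$, and $c_\kappa=2(1+\kappa)\big[2+(1+\kappa)(1+\frac1{2\sqrt\kappa})\big]$ for $\kappa>0$.*

For example, suppose that $\kappa>0$ and a learned drift has root mean square error $a$ per site along its own trajectories. Then the error per site of the sample is at most $a$ times a logarithm, in any phase and any volume.

The logarithm cannot be removed. Take $\kappa=0$, $\mu=N(0,\chi\mathbf 1\mathbf 1^{\mathsf T}/d)$ and $w_t=ta\mathbf 1$. As $\chi\to\infty$, the left side of (6) tends to $a(1+\log(t/t_0))$.

### 2.4 The integrator

Fix a positive, continuous, nondecreasing amplitude $M(t)$, and numbers $0<\theta\le1\le R$. Let $\bar b_t$ be $b_t$ with each coordinate clipped to $[-RM(t),RM(t)]$. We call a measurable drift $\hat b$ *admissible* if, for all $t\in[t_0,T]$ and all $x$,
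$$\bar b_t\big(x-\theta tM(t)\mathbf 1\big)-\theta M(t)\mathbf 1\ \le\ \hat b_t(x)\ \le\ \bar b_t\big(x+\theta tM(t)\mathbf 1\big)+\theta M(t)\mathbf 1.\tag{7}$$
The clipped exact drift is admissible. So is any drift within $\theta M(t)$ of it in the supremum norm. Condition (7) also allows the sharp features of $b_t$ to be displaced or smoothed out.

> **Algorithm 1.** The inputs are $\hat b$, times $t_0<T$, a step ratio $\eta$ and a batch size $Q$.
>
> 1. Draw $\hat X_{t_0}\sim N(0,I)$. Define $\hat N_t$ as in (4), with $\hat X_{t_0}$ in place of $X_{t_0}$.
> 2. Define $t_k$ by $u_{t_k}=(1+\eta)^ku_{t_0}$. Let $K$ be the largest integer with $t_K\le T$, and set $I_0=0$.
> 3. For $k=0,\dots,K$, set $\hat X_t=t^{-\kappa}(\hat N_t+I_k)$ for $t\in[t_k,t_{k+1})$. If $k<K$, draw independent times $s_1,\dots,s_Q$ with $u_{s_l}$ uniform on $[u_{t_k},u_{t_{k+1}})$, and set
> $$I_{k+1}=I_k+\frac{u_{t_{k+1}}-u_{t_k}}Q\sum_{l=1}^Q\hat b_{s_l}(\hat X_{s_l}).$$

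The algorithm uses $K$ sequential rounds, each with $Q$ drift evaluations that can run in parallel. The Gaussian process $\hat N$ is needed at finitely many times and can be sampled exactly.

The effect of clipping is measured on the exact trajectory, through the vector $r_t$ with coordinates
$$r_{t,i}=\big(|b_{t,i}(X_t)|-RM(t)\big)_+.$$

**Proposition 3 (Error of the integrator).** *Let $\mu$ be a ferromagnet with $\mathbb E|\varphi|^2\le d\varrho^2$, and let $\hat b$ be admissible. Let $p\in(0,1)$ and $\Lambda=1+\log(T/t_0)$. Suppose that*
$$t_0\varrho\sqrt d\le p,\qquad \eta=\frac\theta{2R},\qquad Q=\Big\lceil\frac{4R}\theta\log\frac{2d(K+1)}p\Big\rceil,$$
*and that one of the following holds throughout $[t_0,T]$:*

- *(A) $\kappa>0$ and $\mathbb E|r_t|^2\le d\,\theta^2M(t)^2$;*
- *(B) $(1+\kappa)\Lambda\,\mathbb E|r_t|_\infty\le p\,\theta M(t)$.*

*Then $K\le4(1+\kappa)R\Lambda/\theta$, and Algorithm 1 can be coupled with (3) so that, for all $t\in[t_0,T]$,*
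$$\frac1t\,\mathbb E\|\hat X_t-X_t\|\le5c_\kappa\Lambda\,\theta M(t)+\sqrt{3p}\,\Big(\frac2t+2RM(t)+\varrho\Big).\tag{8}$$

The parameter $p$ enters the cost only through logarithms, so the last term can be made negligible.

### 2.5 Accuracy per site

From now on $\delta\in(0,1)$ and $\mathcal L=\log(2d/\delta)$. Implied constants in the next two theorems depend only on $\kappa$.

**Theorem 4 (Sampling at every coupling).** *Let $\kappa\ge0$. Let $\mu$ be a ferromagnet with $\mathbb E\exp(\varphi_i^2/M^2)\le2$ for all $i$. There are parameters with $M(t)\equiv M$ and*
$$\theta^{-1}=O(\mathcal L/\delta),\qquad K,\,Q=O(\mathcal L^{5/2}/\delta),$$
*such that, for every admissible drift, the output $\hat\varphi=\hat X_T/T$ of Algorithm 1 can be coupled with $\varphi\sim\mu$ so that*
$$\mathbb E\|\hat\varphi-\varphi\|\le\delta M.$$

The parameters depend only on $d,\delta,M$ and $\kappa$. One schedule therefore works at a critical point, in an ordered phase, and at a first-order transition.

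### 2.6 Accuracy at every scale

At a critical point the slow observables are averages over large blocks. Their fluctuations are much smaller than those of a single spin, so a fixed error per site does not resolve them. However, they are decided early, by (5), and the drift is still small at those times. Since (8) scales with the current amplitude $M(t)$, we can read each scale at the time when it is decided.

Assume $G\ne0$. For $1\le n\le d$, define
$$\sigma_n=\max_i\ \max_{|A|=n}\Big(\frac1n\sum_{j\in A}G_{ij}^2\Big)^{1/4}.\tag{9}$$
When $G$ is the two-point function, $\sigma_n^2$ is its root mean square over the $n$ most correlated sites. For comparison, the variance of a block average is the mean of $G$ over the block.

Take nested partitions of the sites, the $j$-th consisting of blocks of size $n_j$, with $1=n_0<n_1<\dots<n_J$. Let $P_j$ replace each coordinate by the average over its block, and set $P_{J+1}=0$. Define
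$$\hat\varphi=\sum_{j=0}^J(P_j-P_{j+1})\frac{\hat X_{T_j}}{T_j},\qquad T_j=\frac{\gamma}{\delta'\sigma_{n_j}\sqrt{n_j}},\qquad\delta'=\frac\delta{6(1+\log_2d)}.\tag{10}$$

**Theorem 5 (Sampling at every scale).** *Let $\kappa>0$, and let $\mu$ satisfy (1). There are parameters, depending on $d,\delta,\kappa$ and $(\sigma_n)$, with*
$$\theta^{-1}=O(\mathcal L^3/\delta^2),\qquad K,\,Q=O(\mathcal L^7/\delta^4),$$
*such that, for every admissible drift, the field (10) can be coupled with $\varphi\sim\mu$ so that*
$$\mathbb E\|P_j(\hat\varphi-\varphi)\|\le\delta\,\sigma_{n_j}\qquad\text{for every }j=0,\dots,J.\tag{11}$$

We have not optimized the exponents.

## 3 Extensions and Generalizations

### 3.1 Admissible drifts with a small Lipschitz constant

The exact drift can be very steep near a transition. The sampler does not need to reproduce this, because averaging along the single direction $\mathbf 1$ makes a bounded order-preserving map Lipschitz in every direction.

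**Proposition 6 (Regular drift).** *Let $\mu$ be a ferromagnet and $\alpha_t=\theta tM(t)$. The drift*
$$\hat b_t(x)=\frac1{2\alpha_t}\int_{-\alpha_t}^{\alpha_t}\bar b_t(x+z\mathbf 1)\,dz$$
*is admissible, and for all $x,y$,*
$$|\hat b_t(x)-\hat b_t(y)|_\infty\le\frac R{\theta t}\,|x-y|_\infty.$$

With the parameters of Theorem 4, the time integral of this Lipschitz constant is $O(\mathcal L^{5/2}/\delta)$.

### 3.2 From KL control to error per site

The same comparison applies to the output of any sampler. Write $\nu^\sigma$ for the convolution of $\nu$ with $N(0,\sigma^2I)$.

**Proposition 7 (Transport-entropy inequalities).** *Let $\mu$ be a ferromagnet, and let $\nu$ have a finite second moment. Then*
$$\mathcal W(\nu,\mu)\le20\int_0^\infty\sqrt{\frac{D_{\rm KL}(\nu^\sigma\|\mu^\sigma)}d}\;d\sigma,\tag{12}$$
*and for every $h>0$,*
$$\mathcal W(\nu,\mu)\le\frac{2D_{\rm KL}(\nu\|\mu)+\log\mathbb Ee^{h\mathbf 1\cdot\varphi}+\log\mathbb Ee^{-h\mathbf 1\cdot\varphi}}{dh}.\tag{13}$$

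Albergo and Vanden-Eijnden (2024, Proposition 5) show that the unweighted output $\hat\rho_1$ of NETS satisfies $D_{\rm KL}(\hat\rho_1\|\mu)\le\sqrt{L_{\rm PINN}}$. There the loss is evaluated under the sampler's own marginals and with the true free energy. Suppose that $\mu$ is a symmetric ferromagnet, and let $\mathrm{mag}(h)$ be its magnetization per site in a uniform field $h$. Convexity gives $\log\mathbb Ee^{\pm h\mathbf 1\cdot\varphi}\le dh\,\mathrm{mag}(h)$, so (13) yields
$$\mathcal W(\hat\rho_1,\mu)\le2\inf_{h>0}\Big(\frac{\sqrt{L_{\rm PINN}}}{dh}+\mathrm{mag}(h)\Big).$$
This holds on every annealing path to which their bound applies.

## 4 Lattice examples

### 4.1 Lattice $\varphi^4$ theory

On the torus of side $L$ in $D$ dimensions, with $d=L^D$, let $\mu\propto e^{-U}$ with
$$U(\varphi)=\sum_{\{x,y\}:\,x\sim y}(\varphi_x-\varphi_y)^2+\sum_x\big(m^2\varphi_x^2+\lambda\varphi_x^4\big),\qquad\lambda>0,\quad m^2\in\mathbb R.$$
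Integration by parts gives $\mathbb E[\varphi_x^{2k-1}\partial_xU]=(2k-1)\mathbb E\varphi_x^{2k-2}$. The gradient term contributes nonnegatively to the left side, by Hölder's inequality and translation invariance. Hence the $L^{2k+2}$ norm $z$ of $\varphi_x$ satisfies
$$4\lambda z^4\le2|m^2|z^2+2k.$$
The spins are therefore sub-Gaussian, with a scale $M$ that is independent of $L$ and locally bounded in $(m^2,\lambda)$. Theorem 4 g thus applies uniformly across the transition, in every dimension.

Theorem 5 also applies at every coupling, with $G$ the two-point function. Suppose in addition that
$$G_{xy}\asymp(1+|x-y|)^{-2\Delta},\qquad0\le4\Delta<D.\tag{14}$$
Summing over a cube of side $\ell$ shows that $\sigma_{\ell^D}$ and the standard deviation of the cube average both have order $\ell^{-\Delta}$. Then (11) gives relative error $O(\delta)$ at every scale.

Relation (14) is expected at the critical point for $D=2,3$, but we do not prove it. Without it, (11) remains true but need not be a relative bound. For example, far beyond a finite correlation length, $\sigma_n$ exceeds the block fluctuations.

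### 4.2 The critical planar Ising model

Let $\mu$ be the marginal of the critical Ising measure on $\mathbb Z^2$ on an $L\times L$ square, with $L$ a power of two. Inequality (1) passes to the infinite-volume limit, with $G$ the critical two-point function. Relation (14) holds with $\Delta=1/8$ (McCoy and Wu, 1973). Applying Theorem 5 to dyadic squares gives the following.

**Corollary 8.** *Fix $\kappa>0$. With $O(\delta^{-8}\log^{14}(2L/\delta))$ evaluations of an admissible drift, one obtains a field coupled with an exact critical sample. For every dyadic $\ell\le L$, the mean absolute error of its $\ell\times\ell$ block averages is $O(\delta)$ times their standard deviation.*

Local updates cannot meet this criterion so quickly. Consider a sampler that starts from independent variables and performs $k$ rounds of nearest-neighbor updates with independent noise. Suppose that its outputs are centered and have bounded variance. Outputs at distance greater than $2k$ are independent, so their spatial average has mean absolute value $O((k+1)/L)$.

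For the exact average $\bar\varphi$, the Lebowitz inequality $\mathbb E\bar\varphi^4\le3(\mathbb E\bar\varphi^2)^2$ and Hölder's inequality give $\mathbb E|\bar\varphi|\gtrsim L^{-1/8}$. For small $\delta$, such a sampler therefore needs $k+1\gtrsim L^{7/8}$. This compares numbers of sequential steps only, since $b_t$ is not a nearest-neighbor function.

## References

- M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
- M. S. Albergo and E. Vanden-Eijnden. NETS: A non-equilibrium transport sampler. arXiv:2410.02711, 2024.
- N. Anari, Y. Huang, T. Liu, T.-D. Vuong, B. Xu and K. Yu. Parallel discrete sampling via continuous walks. STOC, 2023.
- R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures. Comm. Pure Appl. Math., 2024. arXiv:2202.02295.
- J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
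- J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. Probab. Theory Related Fields, 2023.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.
- A. El Alaoui, A. Montanari and M. Sellke. Sampling from the Sherrington-Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 2013.
- F. Guth, S. Coste, V. De Bortoli and S. Mallat. Wavelet score-based generative modeling. NeurIPS, 2022.
- E. Kamke. Zur Theorie der Systeme gewöhnlicher Differentialgleichungen II. Acta Math., 1932.
- G. Kanwar and O. Vega. Annealed sampling of diffusion models in lattice field theory. arXiv:2610.35792, 2026.
- J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.
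- T. Marchand, M. Ozawa, G. Biroli and S. Mallat. Multiscale data-driven energy estimation and generation. Phys. Rev. X, 2023.
- B. McCoy and T. T. Wu. *The Two-Dimensional Ising Model*. Harvard University Press, 1973.
- D. Nam, A. Sly and L. Zhang. Ising model on trees and factors of IID. Comm. Math. Phys., 2022.
- M. Qian. Round-trip updates of learned nonequilibrium Hamiltonian paths: predictable acceptance and transfer in lattice field theory. arXiv:2607.15682, 2026.
- R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.
- A. Singha, J. Kauffmann, E. Cellini, K. Jansen and S. Nakajima. Scalable generative sampling and multilevel estimation for lattice field theories near criticality. arXiv:2604.10209, 2026.
- S. Verdú. Mismatched estimation and relative entropy. IEEE Trans. Inf. Theory, 2010.

## A Appendix

### A.1 Proofs of Secs. 2.2 and 2.3

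We start with two elementary lemmas. The first is the entropy estimate, whose constants do not depend on the target.

**Lemma 9 (Entropy of a shift).** *For all $v\in\mathbb R^d$, we have $\mathbb E_{\rho_t}(v\cdot\nabla U_t)^2\le|v|^2$. If $H=D_{\rm KL}(\nu\|\rho_t)<\infty$ and $\nu_v$ is the translate of $\nu$ by $v$, then*
$$|\mathbb E_\nu\,v\cdot\nabla U_t|\le|v|\sqrt{2H},\qquad\sqrt{2D_{\rm KL}(\nu_v\|\rho_t)}\le\sqrt{2H}+|v|.\tag{15}$$

*Proof.* By (2), $\nabla U_t(t\varphi+\xi)=\mathbb E[\xi\mid t\varphi+\xi]$. Jensen's inequality gives the second moment bound, and also $\mathbb E_{\rho_t}e^{zv\cdot\nabla U_t}\le e^{z^2|v|^2/2}$ for real $z$. The Donsker-Varadhan inequality then gives
$$z\,\mathbb E_\nu\,v\cdot\nabla U_t\le H+z^2|v|^2/2.$$
Optimizing over $z$ proves the first bound in (15).

Translation preserves differential entropy, and $\nabla^2U_t=I-t^2C\preceq I$. Therefore
$$D_{\rm KL}(\nu_v\|\rho_t)=H+\mathbb E_\nu[U_t(x+v)-U_t(x)]\le H+|v|\sqrt{2H}+\tfrac12|v|^2,$$
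which is the second bound. ∎

**Lemma 10 (Comparison).** *Let $f_t$ be measurable in $t$, order preserving and uniformly Lipschitz, with $f_t(0)$ bounded. Suppose that bounded measurable paths $x,y$ satisfy, for all $t\in[t_0,T]$,*
$$t^\kappa x_t-\int_{t_0}^tf_s(x_s)\,du_s\ \le\ t^\kappa y_t-\int_{t_0}^tf_s(y_s)\,du_s.$$
*Then $x_t\le y_t$ for all $t$. When $\kappa=0$, one may take $t_0=0$.*

*Proof.* Put $z_t=|(x_t-y_t)_+|_\infty$. For some finite $c$,
$$f_s(x_s)-f_s(y_s)\le f_s(y_s+z_s\mathbf 1)-f_s(y_s)\le c\,z_s\mathbf 1.$$
Hence $t^\kappa z_t\le c\int_{t_0}^tz_s\,du_s$, and Grönwall's lemma gives $z=0$. ∎

**Proof of Proposition 1.** By (2), $\rho_t$ solves the Fokker-Planck equation of (3). The coefficients are Lipschitz in $x$, locally uniformly in $t$, so $X_t\sim\rho_t$. Substituting $b_t=(x-\nabla U_t)/t$ in (3) gives
$$d(X_t/t)=-(1+\kappa)\,t^{-2}\,\nabla U_t(X_t)\,dt+\sqrt{2\kappa}\,t^{-3/2}\,dW_t.$$
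Take the scalar product with $v$ and integrate from $t$ to any later time. By Lemma 9 and Minkowski's inequality, the first term has $L^2$ norm at most $(1+\kappa)|v|/t$. By the Itô isometry, the second has $L^2$ norm at most $\sqrt\kappa|v|/t$. This proves convergence and (5). The limit has law $\mu$ because $X_t/t$ has the law of $\mu$ convolved with $N(0,t^{-2}I)$. ∎

The next lemma constructs the upper and lower trajectories.

**Lemma 11 (Barriers).** *Let $a$ be as in Theorem 2. Let $\zeta_t\in[0,\infty)^d$ be progressively measurable with $\mathbb E|\zeta_t|^2\le d\,a(t)^2$, and let $\zeta=0$ if $\kappa=0$. Define $X^\pm$ by*
$$t^\kappa X_t^\pm=N_t+\int_{t_0}^t\big(b_s(X^\pm_s)\pm\zeta_s\big)\,du_s\pm u_ta(t)\mathbf 1.\tag{16}$$
*Then $X^-\le X\le X^+$, and*
$$\frac1t\,\mathbb E\|X_t^+-X_t^-\|\le c_\kappa\,a(t)\Big(1+\log\frac t{t_0}\Big).$$

*Proof.* Since $b$ is Lipschitz, (16) has a unique solution, with finite second moments. The ordering follows from Lemma 10. We estimate $X^+$; the argument for $X^-$ is symmetric.

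*Step 1: entropy.* Let $\mathcal D(t)=\sqrt{2D_{\rm KL}(\mathrm{Law}(X_t^+)\|\rho_t)/d}$. We claim that
$$\mathcal D(t)\le\beta_\kappa\,t\,a(t),\qquad\beta_0=1,\qquad\beta_\kappa=(1+\kappa)\Big(1+\frac1{2\sqrt\kappa}\Big)\ \text{ for }\kappa>0.\tag{17}$$

Replace $F(s)=u_sa(s)$ in (16) by the step function equal to $F(s_j)$ on $[s_j,s_{j+1})$, for a partition $t_0=s_0<\dots<s_k=t$. The resulting process starts from $X_{t_0}$ translated by $t_0^{-\kappa}F(t_0)\mathbf 1$. At each later time $s_j$ it is translated by $s_j^{-\kappa}(F(s_j)-F(s_{j-1}))\mathbf 1$.

By Lemma 9, translation by $z\mathbf 1$ increases $\mathcal D$ by at most $|z|$. These increases sum to at most
$$A=t_0^{-\kappa}F(t_0)+\int_{t_0}^ts^{-\kappa}\,dF(s)=t\,a(t)+\kappa\int_{t_0}^ta(s)\,ds\le(1+\kappa)\,t\,a(t).$$

Between translations, if $\kappa=0$, the process follows the exact flow. This does not increase $\mathcal D$.

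If $\kappa>0$, it follows (3) with $W$ replaced by $W+\int v_s\,ds$, where $v_s=(1+\kappa)\sqrt{s/(2\kappa)}\,\zeta_s$. Föllmer's bound states that the law of a Brownian motion with adapted drift $v$ has relative entropy at most $\frac12\mathbb E\int|v_s|^2ds$ with respect to Wiener measure (Lehec, 2013). Apply it conditionally on the state at the start of each interval. The chain rule and data processing show that $\mathcal D^2$ grows on that interval by at most $d^{-1}\mathbb E\int|v_s|^2ds$. These increases sum to at most
$$B=\frac{(1+\kappa)^2}{2\kappa}\int_{t_0}^ts\,a(s)^2\,ds\le\frac{(1+\kappa)^2}{4\kappa}\,t^2a(t)^2.$$
Set $B=0$ when $\kappa=0$.

For nonnegative numbers, $\sqrt{(x+\sqrt y)^2+z}\le x+\sqrt{y+z}$. Induction over the partition therefore gives $\mathcal D(t)\le A+\sqrt B$ for the modified process. As the mesh tends to zero, that process converges pathwise to $X^+$. Lower semicontinuity of relative entropy proves (17).

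*Step 2: magnetization.* Define
$$g(t)=\frac{\mathbb E\,\mathbf 1\cdot X_t^+}{d\,t},\qquad y(t)=\frac{\mathbb E\,\mathbf 1\cdot\nabla U_t(X_t^+)}{d\,t},\qquad\bar\zeta(t)=\frac{\mathbb E\,\mathbf 1\cdot\zeta_t}d.$$
By (15) and (17), $|y(t)|\le\beta_\kappa a(t)$. By Cauchy-Schwarz, $\bar\zeta\le a$. By (2), $d^{-1}\mathbb E\,\mathbf 1\cdot b_t(X_t^+)=g(t)-y(t)$.

Since $\mathbb EN_t=0$, averaging (16) gives the scalar equation
$$u_t\big(g(t)-a(t)\big)=\int_{t_0}^t(g-y+\bar\zeta)(s)\,du_s.$$
Thus $g-a$ is absolutely continuous and vanishes at $t_0$. Its derivative with respect to $u$ is $(a-y+\bar\zeta)/u$. Consequently
$$g(t)=a(t)+(1+\kappa)\int_{t_0}^t(a-y+\bar\zeta)(s)\,\frac{ds}s\le\frac{c_\kappa}2\,a(t)\Big(1+\log\frac t{t_0}\Big).$$

Because $X^+\ge X^-$, we have $\|X_t^+-X_t^-\|=d^{-1}\mathbf 1\cdot(X_t^+-X_t^-)$. Adding the estimates for the two signs completes the proof. ∎

**Proof of Theorem 2.** Take $\zeta_{t,i}=|e_{t,i}|$ in Lemma 11. By Lemma 10, $X^-\le\hat X\le X^+$. The process $X$ lies between the same barriers, so $\|\hat X_t-X_t\|\le\|X_t^+-X_t^-\|$. ∎

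### A.2 Proofs of Secs. 2.4 and 2.5

**Proof of Proposition 3.** The bound on $K$ follows from $\log(1+\eta)\ge\eta/2$.

*Initial condition.* By convexity, $D_{\rm KL}(\rho_{t_0}\|N(0,I))\le t_0^2d\varrho^2/2$. By Pinsker's inequality, we can couple the initial states so that they agree with probability at least $1-p$. We use the same Brownian motion for both processes. On this event $\hat N=N$.

*Quadrature error.* By (7), $|\hat b_t|_\infty\le2RM(t)$. Condition on the path $\hat N$. The path $\hat X$ on $[t_j,t_{j+1})$ is determined before the evaluation times of round $j$ are drawn. Hence each coordinate of
$$I_k-\int_{t_0}^{t_k}\hat b_s(\hat X_s)\,du_s$$
is a sum of martingale differences.

Each of the $Q$ differences from round $j<k$ lies in an interval of length $4RM(t_k)(u_{t_{j+1}}-u_{t_j})/Q$. The squared lengths sum to at most $16R^2M(t_k)^2\eta u_{t_k}^2/Q$. By the Azuma-Hoeffding inequality, the coordinate exceeds $\theta M(t_k)u_{t_k}$ in absolute value with probability at most
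$$2\exp\Big(-\frac{\theta^2Q}{8R^2\eta}\Big)\le\frac p{d(K+1)}.$$

For $t\in[t_k,t_{k+1})$, the remaining integral over $[t_k,t]$ has supremum norm at most $2RM(t)\eta u_t=\theta M(t)u_t$. A union bound shows that, with probability at least $1-p$,
$$\Big|t^\kappa\hat X_t-\hat N_t-\int_{t_0}^t\hat b_s(\hat X_s)\,du_s\Big|_\infty\le2\theta M(t)u_t\qquad\text{for all }t\in[t_0,T].\tag{18}$$

*The good event.* In case (B), Markov's inequality gives
$$\int_{t_0}^T\frac{|r_s|_\infty}{M(s)}\,\frac{du_s}{u_s}\le\theta$$
with probability at least $1-p$. Since $M(s)u_s$ is nondecreasing, this implies
$$\int_{t_0}^t|r_s|_\infty\,du_s\le\theta M(t)u_t\qquad\text{for all }t\in[t_0,T].\tag{19}$$
Let $\mathcal E$ be the event that $\hat N=N$, that (18) holds, and, in case (B), that (19) holds. Then $\mathbb P(\mathcal E)\ge1-3p$.

*Comparison.* Put $V_t=\hat X_t+\theta tM(t)\mathbf 1$. On $\mathcal E$, (7) and (18) give
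$$t^\kappa V_t-\int_{t_0}^t\bar b_s(V_s)\,du_s\le N_t+4\theta M(t)u_t\mathbf 1.\tag{20}$$

Construct $X^\pm$ as in Lemma 11 with $a=5\theta M$. Take $\zeta=r$ in case (A) and $\zeta=0$ in case (B). Since $X^+\ge X$,
$$b_t(X_t^+)+r_t\ge b_t(X_t)+r_t\ge-RM(t)\mathbf 1.$$
Together with $r_t\ge0$, this gives $b_t(X_t^+)+r_t\ge\bar b_t(X_t^+)$. Inserting this in (16), and using (19) in case (B), we obtain on $\mathcal E$
$$t^\kappa X_t^+-\int_{t_0}^t\bar b_s(X_s^+)\,du_s\ge N_t+4\theta M(t)u_t\mathbf 1.\tag{21}$$

The clipped drift is Lipschitz and order preserving. Lemma 10 applied to (20) and (21) gives $\hat X\le V\le X^+$. The symmetric argument gives $\hat X\ge X^-$. By Lemma 11, the event $\mathcal E$ contributes at most the first term of (8).

*The complement.* The vector $t^{-\kappa}\hat N_t$ is standard Gaussian, and $|I_k|_\infty\le2RM(t)u_t$ for $t\ge t_k$. Also $X_t\sim\rho_t$. Hence $\|\hat X_t-X_t\|/t$ has $L^2$ norm at most $2/t+2RM(t)+\varrho$. Cauchy-Schwarz on $\mathcal E^c$ gives the second term of (8). ∎

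**Proof of Theorem 4.** The hypothesis implies $\mathbb E\varphi_i^2\le M^2$, so we take $\varrho=M$. For a constant $q\ge1$ to be chosen, set
$$p=\Big(\frac\delta{2d}\Big)^q,\qquad t_0=\frac p{M\sqrt d},\qquad T=\frac{3\gamma}{\delta M},$$
$$\theta=\frac\delta{15c_\kappa\Lambda},\qquad R^2=\log\frac{(1+\kappa)\Lambda d}{p\theta}.$$
Then $R\ge1$, and both $\Lambda$ and $R^2$ are $O(q\mathcal L)$.

Conditional Jensen's inequality gives $\mathbb E\exp(b_{t,i}(X_t)^2/M^2)\le2$. Therefore
$$\mathbb E|r_t|_\infty\le dM\int_R^\infty2e^{-z^2}\,dz\le dMe^{-R^2},$$
and (B) holds.

At $t=T$, the first term of (8) equals $\delta M/3$. The second is at most $\sqrt{3p}\,(2+2R)M$. This is at most $\delta M/3$ once $q$ is a large enough constant depending on $\kappa$. Finally, (5) applied to the coordinate vectors gives $\mathbb E\|X_T/T-\varphi\|\le\delta M/3$.

Both $K$ and $Q$ are $O(R\mathcal L/\theta)=O(\mathcal L^{5/2}/\delta)$. ∎

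### A.3 Proofs of Sec. 2.6

By (9), $\sigma_n$ is nonincreasing and $n\sigma_n^4$ is nondecreasing. In particular,
$$n^{-1/4}\sigma_1\le\sigma_n\le\sigma_1,\qquad\sigma_1^2=\max_{i,j}G_{ij}.\tag{22}$$
We first bound the amplitude of the exact drift at each time.

**Lemma 12 (Amplitude of the drift).** *Define*
$$M(t)^2=6\min_{1\le n\le d}\Big[t^2n\sigma_n^4+\sigma_n^2\big(2+\log_2^+(t^2d\sigma_1^2)\big)\Big].\tag{23}$$
*Then $d^{-1}\sum_i\mathbb E\,b_{t,i}(X_t)^4\le M(t)^4$.*

*Proof.* Let $Y_\tau=\tau\varphi+B_\tau$, where $B$ is an independent Brownian motion. Put $Z_\tau=\mathsf m_\tau(Y_\tau)$ and $C_\tau=C(\tau,Y_\tau)$. Then $Z_{t^2}$ has the law of $b_t(X_t)$.

The filtering equation of stochastic localization (El Alaoui and Montanari, 2022) states that $Z_\tau=\mathbb E[\varphi\mid Y_s,\ s\le\tau]$ satisfies $dZ_\tau=C_\tau\,d\tilde W_\tau$ for a Brownian motion $\tilde W$. Moreover $Z_0=0$, and $Z_\tau\to\varphi$ in $L^2$.

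Let $\chi_i(\tau)=\sum_jC_{\tau,ij}$. The Itô isometry and the optimality of conditional expectation give
$$\sum_i\int_\tau^\infty\mathbb E\chi_i(s)^2\,ds=\mathbb E\big(\mathbf 1\cdot(\varphi-Z_\tau)\big)^2\le\mathbb E\big(\mathbf 1\cdot(\varphi-Y_\tau/\tau)\big)^2=\frac d\tau.$$

For a random vector $f$, write $\|f\|_*=(d^{-1}\sum_i\mathbb Ef_i^2)^{1/2}$. By the last display and Cauchy-Schwarz, $\|\int_\tau^{2\tau}\chi\,ds\|_*\le1$ for every $\tau>0$. Also $\chi_i\le d\sigma_1^2$, so the integral over $[0,(d\sigma_1^2)^{-1}]$ has norm at most $1$. Summing over dyadic intervals gives
$$\Big\|\int_0^\tau\chi\,ds\Big\|_*\le2+\log_2^+(\tau d\sigma_1^2).\tag{24}$$

Fix $n$. In each row of $G$, the squares of the $n$ largest entries sum to at most $n\sigma_n^4$, and every other entry is at most $\sigma_n^2$. Both inequalities in (1) now give
$$\sum_jC_{\tau,ij}^2\le n\sigma_n^4+\sigma_n^2\,\chi_i(\tau).$$
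Let $A_i$ be the quadratic variation of the $i$-th coordinate of $Z$ up to time $t^2$. Integrating the last inequality, using (24), and minimizing over $n$ gives $\|A\|_*\le M(t)^2/6$.

Finally, let $S$ be a continuous martingale with $S_0=0$ and bounded quadratic variation. Itô's formula, the submartingale property of $S^2$, and Cauchy-Schwarz give
$$\mathbb ES_\tau^4=6\,\mathbb E\int_0^\tau S^2\,d\langle S\rangle\le6\,\mathbb E\big[S_\tau^2\langle S\rangle_\tau\big]\le6\,(\mathbb ES_\tau^4)^{1/2}\big(\mathbb E\langle S\rangle_\tau^2\big)^{1/2}.$$
Thus $\mathbb EZ_{t^2,i}^4\le36\,\mathbb EA_i^2$. Averaging over $i$ proves the lemma. ∎

**Proof of Theorem 5.** Use the amplitude (23), which is positive, continuous and nondecreasing. Take $\varrho=\sigma_1$ and
$$p=\Big(\frac\delta{2d}\Big)^q,\qquad t_0=\frac p{\sigma_1\sqrt d},\qquad T=\frac\gamma{\delta'\sigma_1}.$$
By (22), every $T_j$ lies in $[t_0,T]$. Also $\Lambda=O(q\mathcal L)$.

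Choose $n=n_j$ in (23). Since $\log_2d\le1/\delta'$, there is a constant $c\ge1$ depending only on $\kappa$ such that
$$M(T_j)^2\le6\sigma_{n_j}^2\Big[\frac{\gamma^2}{\delta'^2}+2+\log_2\frac{\gamma^2d}{\delta'^2}\Big]\le\frac{c^2\sigma_{n_j}^2}{\delta'^2}.$$

Set $\theta=\delta'^2/(5c\,c_\kappa\Lambda)$ and $R=1/\theta$. We have $(|z|-RM)_+\le z^2/(4RM)$ for real $z$. By Lemma 12, condition (A) of Proposition 3 holds.

At $t=T_j$, the first term of (8) is at most $\delta'\sigma_{n_j}$. By (22), the second is at most
$$\sqrt{3p}\,\Big(2\sqrt d+\frac{2c}{\theta\delta'}+d^{1/4}\Big)\sigma_{n_j}.$$
This is at most $\delta'\sigma_{n_j}$ once $q$ is a large enough constant depending on $\kappa$.

An average over a block of size $n_j$ is a scalar product with a vector of length $n_j^{-1/2}$. So (5) gives $\mathbb E\|P_j(X_{T_j}/T_j-\varphi)\|\le\delta'\sigma_{n_j}$. Each $P_j$ is a contraction for $\|\cdot\|$, and therefore
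$$\mathbb E\big\|P_j(\hat X_{T_j}/T_j-\varphi)\big\|\le3\delta'\sigma_{n_j}.$$

The partitions are nested, so $P_jP_k=P_{\max(j,k)}$. Hence
$$P_j(\hat\varphi-\varphi)=\sum_{k=j}^J(I-P_{k+1})\,P_k\big(\hat X_{T_k}/T_k-\varphi\big).$$
Nesting also gives $J\le\log_2d$. Since $\sigma_{n_k}\le\sigma_{n_j}$ for $k\ge j$, we conclude that
$$\mathbb E\|P_j(\hat\varphi-\varphi)\|\le6(J+1)\,\delta'\sigma_{n_j}\le\delta\,\sigma_{n_j}.$$

Finally, $\theta^{-1}=O(\mathcal L^3/\delta^2)$, and both $K$ and $Q$ are $O(\mathcal L/\theta^2)=O(\mathcal L^7/\delta^4)$. ∎

### A.4 Proofs of Sec. 3

**Proof of Proposition 6.** Since $\bar b_t$ preserves order, $\hat b_t$ satisfies (7) and also preserves order. Let $z=|x-y|_\infty$. Then
$$\hat b_t(x)-\hat b_t(y)\le\hat b_t(y+z\mathbf 1)-\hat b_t(y)=\frac1{2\alpha_t}\int_0^z\Big[\bar b_t\big(y+(s+\alpha_t)\mathbf 1\big)-\bar b_t\big(y+(s-\alpha_t)\mathbf 1\big)\Big]ds.$$
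Each coordinate of the right side is at most $zRM(t)/\alpha_t=zR/(\theta t)$. Exchanging $x$ and $y$ completes the proof. ∎

**Proof of Proposition 7.** Let $Y_\tau=\tau\psi+B_\tau$ with $\psi\sim\nu$, and put $e_\tau=\mathbb E[\psi\mid Y_\tau]-\mathsf m_\tau(Y_\tau)$. The innovation representation and the mismatched estimation formula (Verdú, 2010) state that, for a Brownian motion $W$,
$$dY_\tau=\big(\mathsf m_\tau(Y_\tau)+e_\tau\big)\,d\tau+dW_\tau,$$
$$H(\tau):=D_{\rm KL}\big(\nu^{1/\sqrt\tau}\,\big\|\,\mu^{1/\sqrt\tau}\big)=\frac12\,\mathbb E\int_0^\tau|e_s|^2\,ds.$$

Let $\zeta_{\tau,i}=|e_{\tau,i}|$. Starting from zero and using the same $W$, let $Y^0$ and $Y^\pm$ solve this equation with $e$ replaced by $0$ and $\pm\zeta$. Then $Y^0_\tau/\tau$ has law $\mu^{1/\sqrt\tau}$. By Lemma 10, both $Y$ and $Y^0$ lie between $Y^-$ and $Y^+$. Therefore
$$\mathcal W\big(\nu^{1/\sqrt\tau},\mu^{1/\sqrt\tau}\big)\le g^+(\tau)+g^-(\tau),\qquad g^\pm(\tau)=\pm\frac{\mathbb E\,\mathbf 1\cdot Y_\tau^\pm}{d\,\tau}.\tag{25}$$
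The left side tends to $\mathcal W(\nu,\mu)$ as $\tau\to\infty$. By Föllmer's bound, the law of $Y_\tau^\pm$ has relative entropy at most $H(\tau)$ with respect to that of $Y^0_\tau$.

*Proof of (13).* The Donsker-Varadhan inequality gives
$$dh\,g^\pm(\tau)\le H(\tau)+\log\mathbb Ee^{\pm h\mathbf 1\cdot\varphi}+\frac{h^2d}{2\tau}.$$
Use $H(\tau)\le D_{\rm KL}(\nu\|\mu)$ and let $\tau\to\infty$ in (25).

*Proof of (12).* Let $\mathcal I=\int_0^\infty\sqrt{H(s)/d}\;s^{-3/2}\,ds$, which is twice the integral in (12). We may assume that it is finite. Since $H$ is nondecreasing,
$$\sqrt{\frac{2H(2\tau)}{d\,\tau}}\le(2+\sqrt2)\int_{2\tau}^{4\tau}\sqrt{\frac{H(s)}d}\;s^{-3/2}\,ds.\tag{26}$$
In particular, $H(\tau)/\tau\to0$ as $\tau\to0$.

Write $\bar\zeta=d^{-1}\mathbb E\,\mathbf 1\cdot\zeta$. By Cauchy-Schwarz, $\tau^{-1}\int_0^\tau\bar\zeta\,ds\le\sqrt{2H(\tau)/(d\,\tau)}$, which tends to zero. Also $\mathbb E\,\mathsf m_\tau(Y_\tau^\pm)\to\mathbb E\varphi=0$, because $\mathsf m$ is continuous and uniformly Lipschitz. Hence $g^\pm(\tau)\to0$ as $\tau\to0$.

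By (2), $y/\tau-\mathsf m_\tau(y)=\tau^{-1/2}\,\nabla U_{\sqrt\tau}(y/\sqrt\tau)$. Differentiating $g^\pm$ and applying (15) gives, for almost every $\tau$,
$$(g^\pm)'(\tau)\le\sqrt{\frac{2H(\tau)}d}\;\tau^{-3/2}+\frac{\bar\zeta(\tau)}\tau.$$
The first term integrates to $\sqrt2\,\mathcal I$. By Cauchy-Schwarz, the integral of the second over $[\tau,2\tau]$ is at most the left side of (26). Summing over dyadic $\tau$ bounds its total integral by $(2+\sqrt2)\,\mathcal I$. Thus $g^\pm\le5\,\mathcal I$, and (25) gives (12). ∎
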